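# Multiplicative Updates with Limited Information Select Potential Minimizers in Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that multiplicative-weights learning discards the mixed equilibria of almost every congestion game. The pure equilibria that remain can still be very inefficient. We prove that multiplicative updates with less information also choose among pure equilibria in the long run.

Let all players run the bandit algorithm Exp3.S, with common parameters, on rewards of the form $1-\delta\cdot\text{cost}$. Suppose that the weight sharing and $\delta$ are suitably small, and that the step size is small relative to $\delta$. Then in every congestion game, almost surely, all but an arbitrarily small fraction of the rounds are spent at *global* minimizers of Rosenthal's potential. Long-run costs therefore come arbitrarily close to the price-of-stability bounds: $H_n$ in place of $n$ for cost sharing, and $1+1/\sqrt3$ in place of $5/2$ for linear costs. This result has no time bound.

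For linear costs we prove the same selection, with an explicit error bound, for Hedge with a long finite memory. In linear load-balancing games of bounded degree, its expected average potential comes within $\nu n$ of the minimum after a number of rounds independent of the number $n$ of players.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]; J.4 [Social and Behavioral Sciences]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiplicative Weights, Equilibrium Selection, Price of Stability

## 1. INTRODUCTION

The price of anarchy measures the worst equilibrium of a game, and the price of stability measures the best. When the two are far apart, one needs a model of behavior to decide which is the better prediction. The assumption that players have no regret does not help, since it is consistent with every equilibrium. Kleinberg, Piliouras and Tardos [22] proposed studying a specific, widely used algorithm instead. They showed that the dynamics of Hedge lead to pure equilibria in almost every congestion game. This explains the good behavior of learners in games whose bad equilibria are all mixed.

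In many congestion games, however, the bad equilibria are pure. Let $n$ players choose between two links, of costs $1$ and $n/2$, with the cost of a link split equally among its users. The profile in which everyone uses the expensive link is a strict equilibrium, and it costs $n/2$ times the optimum. Hedge with a constant learning rate stays at any given strict equilibrium forever with positive probability [13]. No argument based on local stability can exclude this outcome.

### Our question.

Can a standard low-regret algorithm, designed for a single decision maker, lead selfish players past the bad *pure* equilibria of every congestion game? As in [22], the question concerns existing algorithms. One could always attach a regret test to a protocol built for coordination, but that would say little about learning.

### Our results.

Our main result concerns Exp3.S [3], the version of Hedge for a player who sees only her own reward. Rewards lie in $[0,1]$ and have mean about $1-\delta c$, where $c$ is the player's cost. For example, the reward may indicate whether a packet arrived, when congestion causes small loss probabilities. A player who observes her cost can also choose this normalization herself.

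Fix any congestion game and a small amount of weight sharing. We show that if all players use the same parameters, $\delta$ is small enough, and the step size is small enough relative to $\delta$, then play almost surely spends nearly all its time at global minimizers of the potential (Theorem 3.1). The costs need not be generic or monotone, and no noise is added to the algorithm. Each player keeps a small average regret against arbitrary opponents. In the long run, the known bounds for potential minimizers then replace the pure price of anarchy (Corollary 4.1).

Our second result concerns games with linear costs, in which players run Hedge on the last $m$ rounds only. For every learning rate, the long-run average potential exceeds the minimum by $O(1/m)$, with an explicit constant (Theorem 5.3). Suppose also that each player interacts with boundedly many others, and that the game is a load-balancing game or has a planar interaction graph. Then an error of $\nu$ per player is reached in a number of rounds independent of the size of the game (Theorem 5.5).

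These results have limits. Theorem 3.1 gives no time bound, and a polynomial bound for all games is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 4). We prove nothing for large $\delta$. Hedge with finite memory has no regret guarantee against an adversary [30].

### Our techniques.

The mean motion of a multiplicative update is the gradient of the potential multiplied by $-\Omega$, where $\Omega=\operatorname{diag}(q)-qq^{\mathsf T}$ and $q$ is the weight vector. With bandit feedback and rewards close to 1, the covariance of the update is proportional to the *same* matrix. The sampling noise therefore acts approximately as a heat bath with one temperature throughout the strategy space.

A diffusion approximation does not suffice to exploit this. The one-step errors have relative size $\delta$ however small the step is, while moves between equilibria become exponentially rare. We work instead with the large-deviation rate function of the stationary distributions, and identify it using two families of test functions. The first bounds its slope. The second is constant outside one connected component of a sublevel set, and balances the flow into and out of that component. An induction over the critical levels combines the two.

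For finite memory, we use the fact that the process is an exact Gibbs sampler on the array of remembered rounds. A swapping argument turns a bound on the players' empirical frequencies into a bound on the profiles they actually play.

### Related work.

Work following [22] has mostly concerned convergence to some equilibrium. Exponential weights with bandit feedback and decreasing steps approaches Nash equilibria, or approximate ones, in potential games [19]. Other bandit algorithms reach approximate equilibria in polynomial time [12]. With decreasing steps, every strict equilibrium is locally attracting [17], whatever its cost.

Selection of potential minimizers is classical for log-linear learning [6], including a payoff-based variant [25]. Asadpour and Saberi [2] drew the consequences for efficiency. Those rules revise one pure strategy at a time and do not come with adversarial regret guarantees. Related selection results hold for imitation in large populations [28] and for teams of learning automata with injected noise [31]. Chasparis [9] studies stochastic stability for a perturbed reinforcement rule. To our knowledge, selection of potential minimizers in all congestion games had not been shown for a standard adversarial learning algorithm.

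The agreement between drift and covariance is the one behind Wright's stationary distribution in population genetics [32]. Section 3 belongs to the theory of Freidlin and Wentzell [16], and uses exponential test functions in the manner of Feng and Kurtz [15].

The Gibbs formula in Lemma 5.1 is essentially known. It appears for memory one in [4], and for two-state neurons with transmission delays in the work of Herz, Li and van Hemmen [20]. Our contribution in Section 5 is the bounds derived from it. The entropy argument there follows Holley [21] and Liu et al. [24]. Short augmenting paths were used to analyze annealing by Sasaki and Hajek [29].

## 2. MODEL AND PRELIMINARIES

### Congestion games.

There are $n$ players. Player $i$ has $k_i\le k$ strategies, each a set of edges. In a profile $s$, let $\ell_e(s)$ be the number of players using edge $e$. Player $i$ pays $c_i(s)=\sum_{e\in s_i}c_e(\ell_e(s))$. Edge costs are nonnegative, and we scale them by a common factor so that $c_i(s)\in[0,1]$.

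Rosenthal's potential [27] is $\Phi(s)=\sum_e\sum_{j=1}^{\ell_e(s)}c_e(j)$. When one player changes strategy, $\Phi$ changes by exactly the change in her cost, and hence by at most 1. We write $\Phi^*=\min_s\Phi(s)$.

Let $\mathcal Q$ be the product of the players' simplices, and $\mathcal Q^\circ$ its relative interior. For $q\in\mathcal Q$, let $\Psi(q)$ be the expected potential under independent play. Let $c_{ia}(q)$ be the expected cost of strategy $a$ to player $i$, and put $\bar c_i(q)=\sum_aq_{ia}c_{ia}(q)$.

### Multiplicative updates with bandit feedback (Exp3.S).

The algorithm has a step size $\eta\le1/(2k)$ and a sharing rate $\alpha>0$. Player $i$ holds a probability vector $q_i$, initially uniform. In each round she independently plays $a$ with probability
$$p_{ia}=(1-k_i\eta)q_{ia}+\eta$$
and observes a reward $r\in[0,1]$. She multiplies $q_{ia}$ by $\exp(\eta r/p_{ia})$, adds $\alpha$ to every coordinate, and normalizes. This is Exp3.S of [3] with its parameters renamed. Writing $e_a$ for a unit vector, the update is
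$$q_i'=\frac{q_i+ze_a+\alpha\mathbf 1}{1+z+k_i\alpha},\qquad z=q_{ia}\left(e^{\eta r/p_{ia}}-1\right). \tag{1}$$
Since $\eta\le p_{ia}$ and $q_{ia}\le2p_{ia}$,
$$0\le z-\frac{\eta rq_{ia}}{p_{ia}}\le\frac{2\eta^2}{p_{ia}},\qquad z\le4\eta. \tag{2}$$

When profile $s$ is played, the reward vector is drawn afresh from a distribution depending only on $s$. Its coordinates may be correlated. We assume that
$$\bigl|\mathbb E[r_i\mid s]-(1-\delta c_i(s))\bigr|\le\delta^2. \tag{3}$$
This includes the deterministic reward $1-\delta c_i(s)$. It also includes the indicator of delivery when each edge independently drops a packet with probability $\delta c_e(\ell_e)$.

The effective learning rate on costs is $\eta\delta$. We measure sharing relative to it, and write
$$\alpha=\kappa\eta\delta,\qquad\beta=\delta/\eta.$$
The profile played in round $t=0,1,\dots$ is $S^t$.

LEMMA 2.1. *However the other players behave, for every strategy $a$ of player $i$,*
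$$\frac1T\sum_{t<T}\mathbb E\bigl[c_i(S^t)-c_i(a,S^t_{-i})\bigr]\le k\kappa+\frac{3k}{\beta}+2\delta+\frac{\ln k}{\eta\delta T}.$$

PROOF. Condition on the past and on $S^t_{-i}$, and let $\bar r_b$ be the mean reward of strategy $b$. By (2), $\mathbb Ez\le\eta\sum_bp_{ib}\bar r_b+3k\eta^2$. By (1), the expected increase of $\ln q_{ia}$ is at least $\eta\bar r_a-\mathbb Ez-k\alpha$. Its total increase is at most $\ln k$. Sum over the rounds, apply (3), and divide by $\eta\delta T$. □

Thus the long-run average regret is small when $\kappa$, $\delta$ and $1/\beta$ are small. This is the regime we study.

## 3. THE BANDIT PROCESS

THEOREM 3.1. *For every congestion game and every $\kappa\in(0,1/(3k)]$ there is an $\varepsilon_0>0$ with the following property. Let $\delta\le\varepsilon_0$, $\eta\le\varepsilon_0\delta$ and $\alpha=\kappa\eta\delta$. If all players use the update (1) with these parameters, and the rewards satisfy (3), then from every initial state, almost surely,*
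$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Phi(S^t)\le\Phi^*+2nk\kappa\ln(1/\kappa).$$

Throughout this section the game and $\kappa$ are fixed, and $\varepsilon=\max(\delta,1/\beta)$ is small. Constants in $O(\cdot)$ may depend on the game, on $\kappa$ and on a test function. They do not depend on $q$, $\eta$, $\delta$ or the reward distribution. The weights form a Markov chain on $\mathcal Q$, whose transition operator we denote by $P$.

### The drift and the noise.

Let $\Omega(q)$ be the block-diagonal matrix with blocks $\operatorname{diag}(q_i)-q_iq_i^{\mathsf T}$, and write $|v|_q^2=v^{\mathsf T}\Omega(q)v$. For $q\in\mathcal Q^\circ$ this form is positive definite on the tangent space of $\mathcal Q$. Define
$$\xi_{ia}(q)=q_{ia}\bigl(\bar c_i(q)-c_{ia}(q)\bigr)+\kappa(1-k_iq_{ia}),$$
$$F(q)=\Psi(q)-\kappa\sum_{i,a}\ln q_{ia}.$$
On $\mathcal Q^\circ$ we have $\xi=-\Omega\nabla F$. Hence $\dot F=-|\nabla F|_q^2$ along the flow $\dot q=\xi(q)$. The sets $\{F\le h\}$ are compact subsets of $\mathcal Q^\circ$.

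For a smooth function $f$, put $Hf=\nabla f\cdot\xi+\frac12|\nabla f|_q^2$. On $\mathcal Q^\circ$, completing the square gives
$$Hf=\tfrac12\left(|\nabla f-\nabla F|_q^2-|\nabla F|_q^2\right). \tag{4}$$

LEMMA 3.2. *The increment $D=q'-q$ satisfies $|D|=O(\eta)$ and*
$$\mathbb ED=\eta\delta\,(\xi+O(\varepsilon)),\qquad\mathbb EDD^{\mathsf T}=\eta^2(\Omega+O(\varepsilon)).$$
*Consequently, for every $f\in C^2(\mathcal Q)$,*
$$Pe^{\beta f}-e^{\beta f}=\delta^2e^{\beta f}\,(Hf+O(\varepsilon)). \tag{5}$$

PROOF. By (1) and (2), if player $i$ plays $a$ then
$$D_i=z(e_a-q_i)+\alpha(\mathbf 1-k_iq_i)+O(\eta^2).$$
Her mean reward given $a$ is $\bar r_a=1-\delta c_{ia}(q)+O(\delta^2)$, because $p-q=O(\eta)$ and $\eta\le\delta$. By (2),
$$\mathbb E[z(e_a-q_i)]=\eta\sum_aq_{ia}\bar r_a(e_a-q_i)+O(\eta^2).$$
The constant term of $\bar r_a$ contributes zero. Since $\eta^2=\eta\delta/\beta$, the formula for $\mathbb ED$ follows.

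Next, (2) gives $|z-\eta|\le2\eta(1-r)+O(\eta^2/p_{ia})$, so $\mathbb E|z-\eta|=O(\eta\delta)$. Therefore
$$D_i=\eta(e_{S_i}-q_i)+R_i,\qquad|R_i|=O(\eta),\quad\mathbb E|R_i|=O(\eta\delta).$$
The strategies $S_i$ are independent, with laws $q_i+O(\eta)$. This gives the second moments.

Finally, let $y=\beta(f(q')-f(q))=\beta\nabla f\cdot D+O(\delta^2/\beta)$. Then $|y|=O(\delta)$, and
$$\mathbb Ey=\delta^2(\nabla f\cdot\xi+O(\varepsilon)),\qquad\mathbb Ey^2=\delta^2(|\nabla f|_q^2+O(\varepsilon)).$$
Expanding $e^y$ to second order proves (5). □

### The rate function of the stationary distributions.

Consider any sequence of parameters and reward distributions with $\varepsilon\to0$, and choose a stationary distribution $\pi$ for each. We suppress the index of the sequence. By Lemma 6.1 we may pass to a subsequence that has a rate function $W:\mathcal Q\to[0,\infty]$. Informally, the mass of $\pi$ near $q$ is $e^{-\beta W(q)}$. Our aim is to show that
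$$U=W-2F$$
is constant on $\mathcal Q^\circ$.

LEMMA 3.3. *There is a compact set $K\subset\mathcal Q^\circ$ that contains all zeros of $\xi$ and satisfies $\pi(K)\to1$. In particular, $W$ vanishes somewhere in $K$.*

PROOF. Let $b=\kappa/(2+2k\kappa)$. If $q_{ia}\le b$ then $\xi_{ia}\ge\kappa/2$. Choose a smooth nondecreasing $\psi$ with $\psi'=1$ on $[0,b/2]$ and $\psi'=0$ on $[b,1]$. By Lemma 3.2, the expected increase of $\psi(q_{ia})$ in one step is
$$\eta\delta\bigl(\psi'(q_{ia})\xi_{ia}+O(\varepsilon)\bigr).$$
This integrates to zero against $\pi$, so $\pi(q_{ia}\le b/2)=O(\varepsilon)$. Take $K=\{q:q_{ia}\ge b/2\text{ for all }i,a\}$. The last claim follows from Lemma 6.1 with $g=0$. □

The next lemma bounds the slope of $W$.

LEMMA 3.4. *The function $W$ is finite and locally Lipschitz on $\mathcal Q^\circ$. The function $U$ is nondecreasing along the flow of $\xi$. Both $U$ and $F$ take finitely many values on the critical set of $F$.*

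PROOF. Put $V=W-F$, and let $v$ be a proximal subgradient of $V$ at $x\in\mathcal Q^\circ$ (see Section 6). We claim that
$$|v|_x\le|\nabla F(x)|_x. \tag{6}$$

Let $w=v+\nabla F(x)$. For some $C$ and all $y$ near $x$,
$$W(y)\ge W(x)+w\cdot(y-x)-C|y-x|^2.$$
Since $W\ge0$ and $W(x)<\infty$, we can increase $C$ so that this holds on all of $\mathcal Q$. Define $f(y)=w\cdot(y-x)-(C+1)|y-x|^2$. Then
$$f(y)-W(y)\le-W(x)-|y-x|^2. \tag{7}$$
If (6) fails, then $Hf(x)>0$ by (4), so $Hf\ge2c_0>0$ on an open ball $B$ around $x$. Integrate (5) against $\pi$. The left side vanishes, and so eventually
$$c_0\int_Be^{\beta f}d\pi\le O(1)\int_{\mathcal Q\setminus B}e^{\beta f}d\pi.$$
By Lemma 6.1, the exponential rate of the left side is at least $-W(x)$. By (7), that of the right side is strictly smaller. This contradiction proves (6).

Consider the convex sets $\{q:q_{ia}>b'\text{ for all }i,a\}$ for small $b'>0$. On each of them, (6) bounds the proximal subgradients of $V$, and $V$ is somewhere finite by Lemma 3.3. Lemma 6.2 shows that $V$, and hence $W$, is finite and locally Lipschitz.

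Now fix $x$, and give the tangent space the Euclidean norm dual to $|\cdot|_x$. In this norm $\xi(x)$ has length $|\nabla F(x)|_x$. By (6) and Lemma 6.2, the Lipschitz constant of $V$ on a shrinking ball around $x$ is at most $|\nabla F(x)|_x+o(1)$. Along the flow we therefore have $|\dot V|\le|\nabla F|_q^2=-\dot F$ almost everywhere, so $\dot U=\dot V-\dot F\ge0$.

The same bound shows that $V$ is constant along any $C^1$ curve of critical points, and so is $F$. The critical set is the semialgebraic set $\{\xi=0\}$, so Lemma 6.3 finishes the proof. □

### Balancing the flow out of a well.

Lemma 3.4 does not determine how mass is divided between different local minima of $F$. For that we need an inequality in the opposite direction, which holds separately in each well. Let $h_1<\dots<h_J$ be the critical values of $F$, and put $h_{J+1}=\infty$.

LEMMA 3.5. *Let $h_j<h<h_{j+1}$, let $A$ be a connected component of $\{F<h\}$, and let $A_0=A\cap\{F\le h_j\}$. Then $A_0$ is nonempty, compact and connected, and for every $x\in A$,*
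$$\min_{A_0}U\le U(x)\le\max_{A_0}U.$$

PROOF. For $h'\in(h_j,h)$, put $A'=A\cap\{F\le h'\}$. There are no critical values in $[h',h]$, so following the flow until $F\le h'$ retracts $A$ continuously onto $A'$. The sets $A'$ are thus nonempty, compact, connected and nested. Their intersection $A_0$ is nonempty, compact and connected as well.

The flow line from $x$ stays in $A$ and accumulates at critical points, which lie in $A_0$. Lemma 3.4 gives the upper bound.

For the lower bound we may assume $F(x)>h_j$. Fix $h'\in(h_j,F(x))$ and $\theta\in(0,2)$, and define
$$g(q)=\begin{cases}e^{\theta\beta F(q)}&q\in A,\\ e^{\theta\beta h}&q\notin A.\end{cases}$$
Outside $A$ the function $g$ takes its maximum, so $Pg\le g$ there.

Since $h$ is a regular value, $A$ is at positive distance from the other components of $\{F<h\}$. For small $\eta$, a step from $q\in A$ therefore ends at a point $q'$ with $g(q')\le e^{\theta\beta F(q')}$. Apply (5) to a $C^2$ function that equals $\theta F$ near the closure of $A$. By (4), on $A$ we get
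$$Pg-g\le\delta^2e^{\theta\beta F}\left(-\theta(1-\theta/2)|\nabla F|_q^2+O(\varepsilon)\right).$$
On $A\setminus A'$ the gradient is bounded away from zero. Integrating against $\pi$, we find a constant $c_0>0$ such that eventually
$$c_0\int_{A\setminus A'}e^{\theta\beta F}d\pi\le\int_{A'}e^{\theta\beta F}d\pi.$$
The set $A\setminus A'$ is open and contains $x$, and $A'$ is compact. Lemma 6.1 yields
$$\theta F(x)-W(x)\le\max_{A'}(\theta F-W).$$
Let $\theta\uparrow2$ and $h'\downarrow h_j$. Since $W$ is continuous, we obtain $U(x)\ge\min_{A_0}U$. □

THEOREM 3.6. *On $\mathcal Q^\circ$ we have $W=2(F-\min F)$. Hence $\pi(N)\to1$ for every open set $N$ containing the global minimizers of $F$.*

PROOF. We show by induction that $U$ takes finitely many values on $\{F\le h_j\}$. For $j=1$ this set consists of critical points, and Lemma 3.4 applies.

Assume the claim for $j$. Then $U$ is constant on each connected set $A_0$ of Lemma 3.5, and hence on the corresponding $A$. So $U$ takes no new values on $\{F<h_{j+1}\}$, nor, by continuity, on its closure in $\mathcal Q^\circ$. If $j<J$, any remaining point of $\{F\le h_{j+1}\}$ is a local minimum of $F$, and so is critical. This proves the claim for $j+1$.

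For $j=J$, the same argument shows that $U$ takes finitely many values on the connected set $\mathcal Q^\circ$. So $U$ is constant. The constant is $-2\min F$, because $W\ge0$ with equality somewhere in $K$.

Finally, $W$ is bounded away from zero on the compact set $K\setminus N$, so $\pi(K\setminus N)\to0$. Lemma 3.3 handles the complement of $K$. □

PROOF OF THEOREM 3.1. Let $s^*$ minimize $\Phi$. Evaluating $F$ at $q_i=(1-k_i\kappa)e_{s_i^*}+\kappa\mathbf 1$ gives
$$\min F\le\Phi^*+nk\kappa\,(1+\ln(1/\kappa))<\Phi^*+2nk\kappa\ln(1/\kappa).$$
The expected potential in state $q$ is $\Psi(p)=\Psi(q)+O(\eta)$, and $\Psi\le F$. Thus there is an $\varepsilon_0$ such that, whenever $\varepsilon\le\varepsilon_0$, every stationary distribution satisfies
$$\int\Psi(p)\,d\pi\le\Phi^*+2nk\kappa\ln(1/\kappa). \tag{8}$$
Otherwise a sequence of counterexamples would contradict Theorem 3.6.

Fix such parameters. For continuous $f$, the function $Pf$ is continuous. The time averages of $Pf(q^t)-f(q^t)$ tend to zero almost surely, by the strong law for bounded martingale differences. Using a countable dense set of functions $f$, we conclude that almost surely every limit point of the empirical distributions of $q^t$ is stationary. By the same strong law, the time averages of $\Phi(S^t)-\Psi(p^t)$ tend to zero. The theorem now follows from (8). □

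Players may also learn at different speeds. If player $i$ uses parameters $\gamma_i\eta$, $\gamma_i\delta$ and $\gamma_i^2\alpha$, for fixed $\gamma_i\in(0,1]$, then her blocks of $\xi$ and $\Omega$ are both multiplied by $\gamma_i^2$. The proof is unchanged apart from its constants. It does need the ratio $\beta$ to be common to all players.

## 4. THE QUALITY OF THE OUTCOME

COROLLARY 4.1. *Fix a congestion game, any social cost function $\mathrm{SC}$ on its profiles, and $\nu>0$. For all sufficiently small $\kappa$, and parameters as in Theorem 3.1, almost surely the rounds in which $S^t$ does not minimize $\Phi$ have upper density at most $\nu$, and*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{SC}(S^t)\le\max_{s:\,\Phi(s)=\Phi^*}\mathrm{SC}(s)+\nu.$$

PROOF. The game is finite, so $\mathrm{SC}$ is bounded, and every profile that is not a minimizer exceeds $\Phi^*$ by a fixed positive amount. Let $\kappa\to0$ in Theorem 3.1. □

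Known bounds on potential minimizers now give the following long-run ratios to the optimum, up to an arbitrarily small error. The objective is total cost, except in the last row.

| Class of games | Worst pure equilibrium | Exp3.S as in Corollary 4.1 |
|---|---|---|
| Fair cost sharing | $n$ [1] | $H_n$ [1] |
| Linear costs, nonnegative coefficients | $5/2$ [10] | $1+1/\sqrt3$ [8] |
| Degree-$d$ costs, nonnegative coefficients | $d^{\Theta(d)}$ [10] | $d+1$ |
| Makespan of unit jobs restricted to subsets of $N$ identical machines | $\Theta(\log N/\log\log N)$ [5] | $1$ [18] |

The third row uses $\Phi\le\mathrm{SC}\le(d+1)\Phi$. In the first two rows, the last entry is exactly the price of stability of the class. In an individual game, a potential minimizer need not be the best equilibrium.

Some of these guarantees must be slow to arrive. For linear costs it is NP-hard to approximate the optimum within any factor below 2 [26], and $1+1/\sqrt3<2$. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently simulable dynamics attains the second row in polynomial time on all instances. The next section identifies games in which selection takes a time independent of the number of players.

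## 5. THE FINITE-MEMORY PROCESS

In this section the costs are linear, $c_e(x)=a_ex+b_e$. The potential then has the form
$$\Phi(s)=\sum_i\phi_i(s_i)+\sum_{i<j}\phi_{ij}(s_i,s_j),$$
where $\phi_i(s_i)=\sum_{e\in s_i}(a_e+b_e)$ and $\phi_{ij}(s_i,s_j)=\sum_{e\in s_i\cap s_j}a_e$. Two players are *neighbors* if some edge is available to both. Otherwise $\phi_{ij}=0$.

*Hedge with memory $m$* has an arbitrary learning rate $\eta>0$, common to all players. In round $t\ge m$, player $i$ independently plays $a$ with probability proportional to
$$\exp\Bigl(-\eta\sum_{\tau=t-m}^{t-1}c_i(a,S^\tau_{-i})\Bigr).$$
Play in the first $m$ rounds is arbitrary.

### The stationary distribution.

Put $M=m+1$. Consider arrays $X=(s^0,\dots,s^m)$ with one row for each of $M$ profiles and one column for each player. We record the play by writing $S^t$ into row $t\bmod M$. Let $x_i$ be the empirical distribution of column $i$, and define
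$$\mathcal E(X)=M^2\Psi(x)-\sum_\tau\Phi(s^\tau),\qquad\mu(X)\propto e^{-\eta\mathcal E(X)}.$$

LEMMA 5.1 (cf. [4, 20]). *Under $\mu$, the entries of a row are independent given the other rows. A round of play resamples one row from this conditional distribution.*

PROOF. Expanding the definition gives
$$\mathcal E(X)=m\sum_{\tau,i}\phi_i(s_i^\tau)+\sum_{\tau\ne\tau'}\sum_{i<j}\phi_{ij}(s_i^\tau,s_j^{\tau'}).$$
Up to terms not involving row $\tau$, this equals $\sum_i\sum_{\tau'\ne\tau}c_i(s_i^\tau,s_{-i}^{\tau'})$. When row $\tau$ is overwritten, the other rows hold exactly the last $m$ profiles. □

For a set $R$ of players, let
$$\operatorname{gain}_R(s)=\Phi(s)-\min_{y_R}\Phi(y_R,s_{-R}).$$
This lies in $[0,|R|]$. It depends only on the strategies in $R^+$, the set consisting of $R$ and its neighbors.

LEMMA 5.2. *Fix the columns outside $R^+$, and draw the others from the conditional distribution under $\mu$. Then for each row $\tau$,*
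$$\mathbb E\operatorname{gain}_R(s^\tau)\le e^{2\eta|R^+|}\,\frac{|R^+|}{M}\left(1+\frac{\ln k}{\eta}\right).$$

PROOF. Let $y^*$ be a pure profile of $R^+$ minimizing $\Psi(\cdot,x_{-R^+})$, and put $G(X)=\Psi(x)-\Psi(y^*,x_{-R^+})$. Let $X^*$ be the array whose free columns are constant and equal to $y^*$.

Under a Gibbs distribution, the mean energy exceeds the minimum by at most $1/\eta$ times the entropy. Hence
$$\mathbb E\,\mathcal E(X)\le\mathcal E(X^*)+M|R^+|(\ln k)/\eta.$$
The sums $\sum_\tau\Phi(s^\tau)$ for $X$ and $X^*$ differ by at most $M|R^+|$. It follows that
$$\mathbb E\,G(X)\le\frac{|R^+|}{M}\left(1+\frac{\ln k}{\eta}\right). \tag{9}$$

Choose independent uniform rows $\sigma(i)$, and put $Y_i=s_i^{\sigma(i)}$. Given $X$, the profile $Y$ has the product law $x$. Let $Y'$ result from optimizing the strategies of $R$ in $Y$. We can take $Y'_{R^+}$ to be a function of $Y_{R^+}$ alone. It is then independent of the other coordinates, so $\mathbb E[\Phi(Y')\mid X]\ge\Psi(y^*,x_{-R^+})$. Thus
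$$\mathbb E[\operatorname{gain}_R(Y)\mid X]\le G(X). \tag{10}$$

It remains to replace $Y$ by an actual row. For fixed $\sigma$, swap the entries in rows $\tau$ and $\sigma(i)$ of each column $i\in R^+$. This involution exchanges $Y_{R^+}$ with $s^\tau_{R^+}$. It preserves $x$, so it changes $\mathcal E$ by at most $2|R^+|$. Therefore
$$\mathbb E\operatorname{gain}_R(s^\tau)\le e^{2\eta|R^+|}\,\mathbb E\operatorname{gain}_R(Y).$$
Combine this with (9) and (10). □

THEOREM 5.3. *In every congestion game with linear costs, for every $\eta>0$ and $m\ge1$, Hedge with memory $m$ almost surely satisfies*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\Phi(S^t)\le\Phi^*+e^{2\eta n}\,\frac{n}{m+1}\left(1+\frac{\ln k}{\eta}\right).$$

PROOF. Observed every $M$ rounds, the array is a finite Markov chain with positive transition probabilities and stationary distribution $\mu$. Apply the ergodic theorem and Lemma 5.2, with $R$ the set of all players. □

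For $\eta\le1/n$ the error is $O(n\ln k/(\eta m))$. The conclusion of Corollary 4.1 therefore holds for linear games once $m$ is large enough.

### Selection in bounded time.

Suppose now that every player has at most $\Delta$ neighbors. Let $B_i(L)$ be the ball of radius $L$ around player $i$ in the neighbor graph.

LEMMA 5.4. *There are constants $C_1=C_1(k,\Delta,L,\eta)$ and $C_2=C_2(k,\Delta,L,\eta,m)$ such that for all $T\ge1$,*
$$\frac1{nT}\sum_{t<T}\sum_i\mathbb E\operatorname{gain}_{B_i(L)}(S^t)\le\frac{C_1}m+\frac{C_2}{\sqrt T}.$$

PROOF. Below, $C$ denotes constants depending only on $k,\Delta,L,\eta,m$, and $\|\cdot\|$ is total variation distance. The first $m$ rounds contribute at most $C/T$.

For $t\ge m$, let $\lambda_t$ be the law of the array after round $t$, and let $I_t$ be its relative entropy with respect to $\mu$. Since $\min\mu\ge e^{-Cn}$, we have $I_m\le Cn$. Let $\tau$ be the row overwritten in round $t+1$. By the chain rule and Lemma 5.1, $I_t-I_{t+1}$ is the expected relative entropy between the laws of row $\tau$ under $\lambda_t$ and under $\mu$, given the other rows.

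Let $d_{i,t}$ be the same quantity for the part of row $\tau$ in $B_i(L+2)$. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. The balls can be divided into $C$ families of disjoint balls, so $\sum_id_{i,t}\le C(I_t-I_{t+1})$. Summing over time,
$$\sum_{t\ge m}\sum_id_{i,t}\le Cn. \tag{11}$$

Fix $i$, and let $\rho_t$ be the marginal of $\lambda_t$ on the columns in $B_i(L+2)$. Pinsker's inequality gives $\|\rho_{t+1}-\rho_t\|\le\sqrt{d_{i,t}}$. Let $P_\tau$ resample the entries of row $\tau$ in $B_i(L+1)$ according to $\mu$. This kernel reads only columns in $B_i(L+2)$. By Lemma 5.1, $\rho_u$ is invariant under $P_{u\bmod M}$.

Put $\omega=\sum_{u=t}^{t+m}\sqrt{d_{i,u}}$. For every $\tau$, the law $\rho_t$ is within $\omega$ of a $P_\tau$-invariant law. The sweep $\Pi=P_0\cdots P_m$ therefore satisfies $\|\rho_t\Pi-\rho_t\|\le2M\omega$.

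Let $\tilde\rho$ be obtained from $\rho_t$ by redrawing the columns in $B_i(L+1)$ from their conditional distribution under $\mu$. Then $\tilde\rho\,\Pi=\tilde\rho$. The sweep fixes the remaining columns, on which $\rho_t$ and $\tilde\rho$ agree. It reaches every configuration of the inner columns with probability at least $1/C$. Hence
$$\|\rho_t-\tilde\rho\|\le2M\omega+(1-1/C)\|\rho_t-\tilde\rho\|,$$
and so $\|\rho_t-\tilde\rho\|\le C\omega$.

Lemma 5.2, applied to $\tilde\rho$, now gives
$$\mathbb E\operatorname{gain}_{B_i(L)}(S^t)\le C_1/m+C\sum_{u=t}^{t+m}\sqrt{d_{i,u}}.$$
Average over $i$ and $t$, using (11) and the Cauchy–Schwarz inequality. □

A *load-balancing game* is one in which every strategy is a single edge, or machine. Different players may have different machines available.

THEOREM 5.5. *For all $k,\Delta,\eta$ and $\nu>0$ there is an $m_0$, and for every $m\ge m_0$ a $T_0$, with the following property. Consider a linear congestion game with any number $n$ of players, each with at most $k$ strategies and $\Delta$ neighbors. Suppose that it is a load-balancing game with nondecreasing costs, or that its neighbor graph is planar. Then for all $T\ge T_0$, Hedge with memory $m$ satisfies*
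$$\frac1T\sum_{t<T}\mathbb E\,\Phi(S^t)\le\Phi^*+\nu n.$$

PROOF. By Lemma 5.4, it suffices to find $L=L(\Delta,\nu)$ such that every profile $s$ satisfies
$$\Phi(s)-\Phi^*\le\sum_i\operatorname{gain}_{B_i(L)}(s)+\nu n/2. \tag{12}$$
Let $s^*$ minimize $\Phi$.

In a load-balancing game, draw an arc from machine $s_i$ to machine $s_i^*$ for each player. Decompose the arcs into cycles and simple paths. Each path runs from a machine $u$ that is more loaded in $s$ than in $s^*$ to a machine $v$ that is less loaded. Moving the players of one such path lowers $\Phi$ by
$$c_u(\ell_u(s))-c_v(\ell_v(s)+1)\le1.$$
Since costs are nondecreasing, these amounts sum to at least $\Phi(s)-\Phi^*$.

At most $n/L$ paths contain more than $L$ players. Every other path lies in $B_i(L)$, where $i$ is its first player, and different paths have different first players. So (12) holds for $L\ge2/\nu$.

In the planar case, the separator theorem [23] lets us remove at most $\nu n/2$ players so that every remaining component has at most $L=L(\nu)$ players. These components do not interact. Switching all of them to $s^*$ therefore lowers $\Phi$ by at most the sum of their gains. Switching the removed players lowers it by at most $\nu n/2$ more. This proves (12). □

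For identical machines, take $c_e(x)=x/(\Delta+1)$. The unscaled total cost is $\sum_e\ell_e^2=2(\Delta+1)\Phi-n$, and it is at least $n$. Thus, at bounded degree, Hedge with a long enough memory comes within any factor $1+\nu$ of the *social optimum* in a number of rounds independent of $n$. Pure equilibria of such games can cost more than twice the optimum [8]. The constants $m_0$ and $T_0$ given by the proof are very large.

## 6. REVIEW OF TOOLS

We state the three standard facts used in Section 3.

LEMMA 6.1 ([14], Lemma 4.1.23 and Section 4.3). *Let $\pi_j$ be probability measures on a compact metric space, and let $\beta_j\to\infty$. There are a subsequence and a lower semicontinuous function $W$, with values in $[0,\infty]$, for which the following holds along that subsequence. For every continuous $g$, open set $B$ and closed set $K$,*
$$\liminf_j\frac1{\beta_j}\ln\int_Be^{\beta_jg}\,d\pi_j\ge\sup_B(g-W),$$
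$$\limsup_j\frac1{\beta_j}\ln\int_Ke^{\beta_jg}\,d\pi_j\le\sup_K(g-W).$$

A vector $v$ is a *proximal subgradient* of $V$ at $x$ if $V(x)<\infty$ and, for some $C$ and all $y$ near $x$,
$$V(y)\ge V(x)+v\cdot(y-x)-C|y-x|^2.$$

LEMMA 6.2 ([11], Chapter 1, Theorem 7.3). *Let $V$ be a lower semicontinuous function from an open convex subset of a Euclidean space to $(-\infty,\infty]$, not identically infinite. If all its proximal subgradients have norm at most $C$, then $V$ is finite and $C$-Lipschitz.*

LEMMA 6.3 ([7], Chapter 2). *A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a continuous path that is $C^1$ except at finitely many points.*

## 7. REFERENCES

[1] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM J. Comput.*, 2008.

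[2] A. Asadpour and A. Saberi. On the inefficiency ratio of stable equilibria in congestion games. *WINE*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] V. Auletta, D. Ferraioli, F. Pasquale, P. Penna, and G. Persiano. Logit dynamics with concurrent updates for local interaction potential games. *Algorithmica*, 2015.

[5] B. Awerbuch, Y. Azar, Y. Richter, and D. Tsur. Tradeoffs in worst-case equilibria. *Theoret. Comput. Sci.*, 2006.

[6] L. Blume. The statistical mechanics of strategic interaction. *Games Econ. Behav.*, 1993.

[7] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 2011.

[9] G. Chasparis. Stochastic stability of perturbed learning automata in positive-utility games. *IEEE Trans. Automat. Control*, 2019.

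[10] G. Christodoulou and E. Koutsoupias. The price of anarchy of finite congestion games. *STOC*, 2005.

[11] F. Clarke, Yu. Ledyaev, R. Stern, and P. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[12] L. Dadi, I. Panageas, S. Skoulakis, L. Viano, and V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628.

[13] M. D'Andrea, F. Gensbittel, and J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676.

[14] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[15] J. Feng and T. Kurtz. *Large Deviations for Stochastic Processes*. AMS, 2006.

[16] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[17] A. Giannou, E. Vlatakis-Gkaragkounis, and P. Mertikopoulos. Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

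[18] N. Harvey, R. Ladner, L. Lovász, and T. Tamir. Semi-matchings for bipartite graphs and load balancing. *J. Algorithms*, 2006.

[19] A. Héliou, J. Cohen, and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

[20] A. Herz, Z. Li, and J. L. van Hemmen. Statistical mechanics of temporal association in neural networks with transmission delays. *Phys. Rev. Lett.*, 1991.

[21] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 1971.

[22] R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[23] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

[24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

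[25] J. Marden and J. Shamma. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games Econ. Behav.*, 2012.

[26] D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. *EC*, 2021. arXiv:2105.07480.

[27] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.

[28] W. Sandholm. Stochastic imitative game dynamics with committed agents. *J. Econ. Theory*, 2012.

[29] G. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *J. ACM*, 1988.

[30] J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.

[31] M. Thathachar and V. Phansalkar. Learning the global maximum with parameterized learning automata. *IEEE Trans. Neural Networks*, 1995.

[32] S. Wright. The distribution of gene frequencies in populations. *Proc. Natl. Acad. Sci.*, 1937.
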